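# Limits of minimax covariance estimators when two eigenvalues are duplicated

Claude

*Autonomous unpublished manuscript*

**Abstract.** Merging almost duplicated eigenvalues can lower the learning coefficient of a covariance estimator where the eigenvalues are equal, while raising it nearby. This paper asks how much of the benefit survives when the rise is forbidden. We consider $N$ real centered Gaussian observations of fixed dimension $D\ge2$ under Stein's loss. Suppose that, throughout a fixed relatively open set of matrices with exactly one double eigenvalue, a minimax estimator lowers the learning coefficient by $g$ and returns an exactly duplicated eigenvalue with probability $p$. We prove that, as $N\to\infty$,

$$g\,\frac{\log N}{\log\log N}+p^2\,\frac{\log N}{8}\le 1+o(1).$$

Every point of this parabola is attained asymptotically, on any compact set of such matrices, by an exactly minimax estimator. If the minimax value may be exceeded by a small amount $h$, the same law holds with $1/(h+1/N)$ in place of $N$. Estimators that keep the sample eigenvectors and never widen the closest pair of eigenvalues lose the factor $\log\log N$. In contrast, a constant gain is possible at a triple eigenvalue or at two double ones.

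**Keywords:** Covariance matrix, Duplicated eigenvalues, Learning coefficient, Minimax estimation

## I. INTRODUCTION

When two eigenvalues of a covariance matrix coincide, the corresponding sample eigenvalues repel each other. A natural remedy is to merge sample eigenvalues that are close, as is done by penalized likelihood [2] and by model selection [3].

Shimomura and Ikeda [1] showed that the empirical Bayes method merges them without any penalty. Their two-dimensional estimator has two phases, and in one of them it returns an exactly duplicated eigenvalue. Its learning coefficient is small at the duplication, rises above the regular value as the eigenvalues separate, and then comes back down. This raises the question of whether the hump belongs to that estimator or to the problem. How much can an estimator without a hump gain, and how often can it be in the merged phase?

The estimators without a hump are essentially the minimax ones. James and Stein [4] found the minimax risk, and orthogonally equivariant minimax estimators were given by Stein and by Dey and Srinivasan [5], and by Takemura [6]. The gain of the estimator in [5] at a $2\times2$ identity matrix is only about $\sqrt{2\pi/N}$. We know of no earlier bound on the best possible gain there, or on the probability of merging.

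The closest ideas concern a normal mean. Hodges and Lehmann [7] and Bickel [8] studied the trade-off between the risk at a point and the maximum risk. In two dimensions the usual estimator is admissible, which Brown [9] explained through the recurrence of Brownian motion. Leeb and Pötscher [10] showed that selecting a submodel with probability tending to one makes the normalized maximum risk diverge. Since real symmetric matrices with a double eigenvalue have codimension two, these results suggest that the gain of a minimax estimator vanishes in the limit. They give no rate for finite samples.

In this paper, we determine the whole asymptotic trade-off among the gain, the probability of merging and the height of the hump, with sharp constants, in every fixed dimension. Both benefits vanish only logarithmically for the best minimax estimators. They also compete: an estimator that merges as often as possible has no gain of the leading order.

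## II. PRELIMINARIES

Let $X_1,\dots,X_N$ be independent $\mathcal N(0,\Sigma)$ vectors in $\mathbb R^D$, where $N\ge D\ge2$. Let $S=N^{-1}\sum X_iX_i^T$ have eigenvalues $\ell_1>\dots>\ell_D$ and unit eigenvectors $u_j$. An estimator $\hat\Sigma$ is any positive definite, possibly randomized, function of the data. Stein's loss and the learning coefficient are

$$L(\hat\Sigma,\Sigma)=\operatorname{tr}\Sigma^{-1}\hat\Sigma-\log\det\Sigma^{-1}\hat\Sigma-D,\qquad \kappa(\Sigma)=N\,E_\Sigma L(\hat\Sigma,\Sigma).$$

This is the normalization of the experiments in [1]. The sample covariance matrix has the constant coefficient $\kappa_S=D(D+1)/2+O(1/N)$. The minimax value [4] is

$$\kappa^*=\kappa_S-N\sum_j\log d_j=\kappa_S-O(1/N),\qquad d_j=\frac{N}{N+D+1-2j}.$$

Put $x_j=\log\ell_j$, $H(u)=1/(e^u-1)$ and $q(u)=u-1-\log u$. Let $\hat\Sigma=\sum f_j(x)\ell_ju_ju_j^T$, where the $f_j$ are Lipschitz and lie between two positive constants. Stein's identity [5, 11] reads

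$$\kappa-\kappa^*=E\Big[N\sum_jq(f_j/d_j)+2\sum_j\partial_jf_j+2\sum_{j<k}(f_j-f_k)H(x_j-x_k)\Big].\tag{1}$$

It follows by integrating the Wishart density by parts in $x$. Taking $f_j=d_j$ gives the estimator of [5], whose coefficient $\kappa_0$ satisfies, for large $N$,

$$\kappa_0-\kappa^*\le-\frac3N\sum_{i<D}E\,H(x_i-x_{i+1}).\tag{2}$$

Let $\mathcal D$ be the set of covariance matrices with a repeated eigenvalue. Let $\mathcal D_1\subset\mathcal D$ consist of those with exactly $D-1$ distinct eigenvalues. Fix a compact set $\mathcal K\subset\mathcal D_1$ with nonempty interior relative to $\mathcal D_1$. For $D=2$, an example is $\{\lambda I:1\le\lambda\le2\}$. The *gain* and the *duplication probability* of an estimator are

$$g=\inf_{\Sigma\in\mathcal K}\big(\kappa^*-\kappa(\Sigma)\big),\qquad p=\inf_{\Sigma\in\mathcal K}P_\Sigma(\hat\Sigma\in\mathcal D).$$

We say that the estimator has *excess at most* $h\ge0$ if $\kappa(\Sigma)\le\kappa^*+h$ for every positive definite $\Sigma$. Thus $h=0$ means minimax. Set

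$$M=\frac1{h+1/N}.$$

Throughout, $D$ and $\mathcal K$ are fixed, and $o(1)$ refers to $M\to\infty$, uniformly in $N$, $h$ and the estimator. Positive constants $c,C$ may depend on $D$, $\mathcal K$ and the parameter $\epsilon$ below. We write $\phi_Q$ for the $\mathcal N(0,Q)$ density, $\phi$ for the standard one on $\mathbb R^2$, and $\hat f(\zeta)=\int e^{-i\langle\zeta,y\rangle}f(y)\,dy$.

## III. MAIN RESULTS

We first state the results and then describe the estimator and the prior behind them. The proofs are in the Appendix.

**Theorem 1.** *The following statements hold as $M\to\infty$.*

*(i) Every estimator with excess at most $h$ satisfies*

$$\max(g,0)\,\frac{\log M}{\log\log M}+p^2\,\frac{\log M}{8}\le1+o(1).$$

*(ii) For each $t\in[0,1]$, there is an orthogonally and scale equivariant estimator with excess at most $h$ such that*

$$g\ge(1-t-o(1))\frac{\log\log M}{\log M},\qquad p^2\ge\frac{8t-o(1)}{\log M}.$$

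The two extreme regimes are $h=0$, and $N\to\infty$ with $h$ fixed and small.

**Corollary 2.** *(i) Among minimax estimators, the largest gain and the largest duplication probability are asymptotic to*

$$\frac{\log\log N}{\log N}\qquad\text{and}\qquad\sqrt{\frac8{\log N}}.$$

*(ii) In the limit $N\to\infty$, the least excess needed for a fixed gain $g$, or for a fixed duplication probability $p$, is positive. As $g\to0$ and $p\to0$ it equals, respectively,*

$$g^{(1+o(1))/g}\qquad\text{and}\qquad e^{-(8+o(1))/p^2}.$$

Hence the hump found in [1] cannot be removed. If the learning coefficient never exceeds $\kappa_S$, then $h=O(1/N)$, and both benefits vanish.

Call $\sum\hat\ell_ju_ju_j^T$ a *shrinkage estimator* if $\hat\ell_i/\hat\ell_{i+1}\le\ell_i/\ell_{i+1}$ for the index $i$ that minimizes $\ell_i/\ell_{i+1}$. The two-dimensional estimator of [1] is an example. No such estimator attains the optimal gain.

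**Proposition 3.** *For large $M$, every shrinkage estimator with excess at most $h$ has $g\le C/\log M$. Some such estimator has both $g\ge c/\log M$ and $p\ge c/\sqrt{\log M}$.*

The decay of the gain is peculiar to a single double eigenvalue.

**Proposition 4.** *Let $D\ge3$. For large $N$, there is a minimax estimator with $\kappa(\Sigma)\le\kappa^*-c$ for every $\Sigma$ that has at most $D-2$ distinct eigenvalues.*

### A) Construction of the estimator

Fix a small $\epsilon>0$ and put

$$s=\tfrac{1+\epsilon}2\log M,\qquad a=\frac{2(1-\epsilon)}s,\qquad B^2=(1-2\epsilon)\log\frac1a,\qquad K=a^{-(1-\epsilon)/2}.$$

Choose a radial Schwartz function $V\ge0$ on $\mathbb R^2$ with $\int V=1$, with $\hat V$ supported in the unit disc, and with $V(0)\ge(1-\epsilon)/(16\pi)$. A normalized square of the inverse Fourier transform of a smoothed indicator of $\{|\zeta|\le1/2\}$ has these properties. Let $j_\sigma$ be a smooth radial probability density supported in $\{|y|\le\sigma\}$, where $\sigma<1$ is small and depends only on $\epsilon$. Define

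$$\hat v_1(\zeta)=\hat V(\zeta/B)e^{|\zeta|^2/2},\qquad v_2=j_\sigma+\Delta j_\sigma,\qquad v=(1-t)v_1+tv_2.$$

The function $v_1$ will concentrate the gain at the duplication, and $v_2$ will pay for merging. For $0\le r\le\sqrt M$, put

$$\omega(r)=\frac{r^2}{1+r^2},\qquad b(r)=\frac2{s-\frac12\log(1+r^2)},\qquad F(r)=\int_{|y|\le r}v,$$

$$\alpha=b\,\omega+a(F-\omega).\tag{3}$$

Choose $\eta\le1/2$ such that, on $\mathcal K$, the double eigenvalue $\lambda$ and every other eigenvalue $\lambda_k$ satisfy $|\lambda_k/\lambda-1|\ge2\eta$. Let $R=\eta\sqrt M/8$ and $\gamma(r)=\alpha(r)\chi(r/R)/r$. Here $\chi$ is a smooth cutoff with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For each $i<D$, put

$$m_i=\frac{\ell_i+\ell_{i+1}}2,\qquad r_i=\sqrt N\,\frac{\ell_i-\ell_{i+1}}{\ell_i+\ell_{i+1}},$$

and let $\mathcal G_i$ be the event that $|\ell_k/m_i-1|\ge\eta$ for all $k\ne i,i+1$.

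The estimator keeps the sample eigenvectors and starts from $\hat\ell_j=d_j\ell_j$. On each $\mathcal G_i$ it does the following.

1. It subtracts $m_i\gamma(r_i)/\sqrt N$ from $\hat\ell_i$ and adds the same amount to $\hat\ell_{i+1}$.
2. If $r_i\le r_*:=(8at)^{1/4}$, it then replaces both by their average.

A modified pair has $r_i\le\eta\sqrt N/4$. On $\mathcal G_i$ this forces $r_{i\pm1}>\eta\sqrt N/4$, so the modified pairs are disjoint.

### B) Derivation of the bound

The bound in Theorem 1(i) is a Bayes risk comparison. In the two directions normal to $\mathcal D_1$, the prior density is the square of a truncated logarithm, in the spirit of [9]. We put a large atom at the duplication and rearrange the nearby mass so that the data can hardly detect the atom. The rearrangement uses the quadrature formula with Bessel nodes [12, 13], which also solves Turán's extremal problem for the disc [14].

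**Lemma 5.** *There is a positive measure $\mu$ on $\mathbb R^2$ with $\mu(\{0\})=16\pi$ and $\mu(|y|\le r)\le C(1+r^2)$ such that $\int f\,d\mu=\int f\,dy$ for every Schwartz function $f$ whose Fourier transform is supported in the open unit disc.*

The same constant $16\pi$ appears in $V(0)$, which is why the two parts of Theorem 1 match.

## IV. DISCUSSION

A minimax estimator has a fixed budget at a double eigenvalue. It can spend the budget on accuracy or on exact duplication, and Theorem 1 gives the rate of exchange. The phase fluctuation noted in [1] is thereby constrained for all estimators: entering the merged phase with a small fixed probability $p$ costs a hump of height at least $e^{-(8+o(1))/p^2}$.

Our results are for fixed $D$ and real Gaussian data. The convergence is logarithmic, so the formulas should not be used as approximations at moderate sample sizes. We have not determined the best constants in Propositions 3 and 4.

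## REFERENCES

[1] Shimomura, K.; Ikeda, K.: Estimation accuracy of covariance matrices when their eigenvalues are almost duplicated. *APSIPA Trans. Signal Inf. Process.*, **7** (2018), e18.

[2] Tyler, D.E.; Yi, M.: Lassoing eigenvalues. arXiv:1805.08300.

[3] Szwagier, T.; Pennec, X.: The curse of isotropy: from principal components to principal subspaces. arXiv:2307.15348.

[4] James, W.; Stein, C.: Estimation with quadratic loss, in *Proc. 4th Berkeley Symp.*, 1, 1961, 361–379.

[5] Dey, D.K.; Srinivasan, C.: Estimation of a covariance matrix under Stein's loss. *Ann. Stat.*, **13** (1985), 1581–1591.

[6] Takemura, A.: An orthogonally invariant minimax estimator of the covariance matrix of a multivariate normal population. *Tsukuba J. Math.*, **8** (1984), 367–376.

[7] Hodges, J.L.; Lehmann, E.L.: The use of previous experience in reaching statistical decisions. *Ann. Math. Stat.*, **23** (1952), 396–407.

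[8] Bickel, P.J.: Minimax estimation of the mean of a normal distribution subject to doing well at a point, in *Recent Advances in Statistics*, Academic Press, 1983, 511–528.

[9] Brown, L.D.: Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Stat.*, **42** (1971), 855–903.

[10] Leeb, H.; Pötscher, B.M.: Sparse estimators and the oracle property, or the return of Hodges' estimator. *J. Econometrics*, **142** (2008), 201–211.

[11] Sheena, Y.: Unbiased estimator of risk for an orthogonally invariant estimator of a covariance matrix. *J. Japan Stat. Soc.*, **25** (1995), 35–48.

[12] Frappier, C.; Olivier, P.: A quadrature formula involving zeros of Bessel functions. *Math. Comp.*, **60** (1993), 303–316.

[13] Grozev, G.R.; Rahman, Q.I.: A quadrature formula with zeros of Bessel functions as nodes. *Math. Comp.*, **64** (1995), 715–725.

[14] Gorbachev, D.V.: Extremum problem for periodic functions supported in a ball. *Math. Notes*, **69** (2001), 313–319.

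## APPENDIX

### Proof of Theorem 1(ii)

We identify radial functions on $\mathbb R^2$ with functions of $r=|y|$, and write $k(r)=(1+r^2)^{-2}$.

**Step 1: the function $\alpha$.** We have

$$(1+r^2)^3|v_1|\le C\|(1-\Delta)^3\hat v_1\|_1\le CB^8e^{B^2/2}=o(K).$$

Since $v_2$ is fixed, both $4\pi|v_1|$ and $4\pi|v|$ are at most $K(1+r^2)^{-3}$ for large $M$. As $\int v=1$, it follows that $|F-\omega|\le CKr^2k$.

On $r\le\sqrt M$, we have $(1+\epsilon)a\le b\le Ca$ and $2b'/r=b^2/(1+r^2)$. Hence

$$|\alpha|+r|\alpha'|\le\delta\omega,\qquad\delta=CaK\to0.\tag{4}$$

Using $\omega'=2rk$ and $F'=2\pi rv$, we obtain

$$\mathcal R:=\frac{\alpha^2}{r^2}-\frac{2\alpha'}r=-4\pi av-4(b-a)k+\frac{2ab\,\omega(F-\omega)+a^2(F-\omega)^2}{r^2}.$$

The last term is $O(a^2K^2k)=o(a)k$, because $aK^2=a^\epsilon$. Therefore

$$\mathcal R\le-a(4\pi v+3\epsilon k).\tag{5}$$

**Step 2: Gaussian averages.** Put $r_0=(2K/\epsilon)^{1/2}$. For $r\ge r_0$, both $4\pi|v_1|$ and $4\pi|v|$ are at most $\epsilon k/2$. Define

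$$\Phi(\theta)=\int_{|y|\le5r_0}(4\pi v_1+\epsilon k)\,\phi(y-\theta)\,dy.$$

We claim that

$$\Phi\ge0\ \text{ everywhere},\qquad\Phi(\theta)\ge4\pi B^2V(B\theta)\ \text{ for }|\theta|\le3r_0.\tag{6}$$

Let $|\theta|\le3r_0$. Since $v_1*\phi=B^2V(B\,\cdot)$, the integral over the whole plane is at least $4\pi B^2V(B\theta)+cr_0^{-4}$. The omitted part is at most $e^{-2r_0^2}$, which is smaller than $cr_0^{-4}$.

Let $|\theta|>3r_0$. The integrand can be negative only on $|y|\le r_0$, which contributes at least $-CKe^{-(|\theta|-r_0)^2/2}$. The unit disc centered at $(2r_0+1)\theta/|\theta|$ contributes at least $cr_0^{-4}e^{-(|\theta|-2r_0)^2/2}$. The ratio of the two exponentials is at least $e^{3r_0^2/2}$, which proves (6).

Next put $w(\theta)=e^{-(|\theta|-2)^2/2}$. The derivatives of $\phi$ of order at most three are $O(w(\theta))$ within distance one of $\theta$. Also $\phi+\Delta\phi=(|\theta|^2-1)\phi$. Thus, with absolute constants,

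$$v_2*\phi(\theta)=(|\theta|^2-1)\phi(\theta)+O(\sigma)w(\theta),\qquad\int_{|y|\le3}k\,\phi(y-\theta)\,dy\ge c\,w(\theta).\tag{7}$$

The second bound comes from the disc of radius $1/2$ centered at distance $5/2$ from the origin in the direction of $\theta$.

**Step 3: the conditional law of a pair.** Fix $i$, and write $m=m_i$ and $r=r_i$. Let $\mathcal F$ be generated by $m$ and by the other $D-2$ sample eigenvalues and their eigenlines. It determines $\mathcal G_i$ and the plane spanned by $u_i,u_{i+1}$. In an $\mathcal F$-measurable orthonormal basis of this plane, $S$ restricts to

$$m\Big(I+\frac{Y(y)}{\sqrt N}\Big),\qquad Y(y)=\begin{pmatrix}y_1&y_2\\y_2&-y_1\end{pmatrix},\qquad|y|=r.$$

Let $\Omega$ be the compression of $\Sigma^{-1}$ to the plane. Define the $\mathcal F$-measurable vector $\theta$ by $\langle\theta,y\rangle=-\frac12m\sqrt N\operatorname{tr}\Omega Y(y)$.

The joint density of the sample eigenvalues and eigenvectors is proportional to

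$$\prod_j\ell_j^{(N-D-1)/2}\prod_{j<j'}(\ell_j-\ell_{j'})\,e^{-N\operatorname{tr}\Sigma^{-1}S/2}.$$

Its factor $\ell_i-\ell_{i+1}$ supplies the polar Jacobian for $y$. So, given $\mathcal F$, the density of $y$ is proportional to $e^{\langle\theta,y\rangle}W(r)$, where

$$W(r)=\Big(1-\frac{r^2}N\Big)^{(N-D-1)/2}\prod_{j\ne i,i+1}\Big(1-\frac{r^2}{N(\ell_j/m-1)^2}\Big)$$

on the disc where all factors are positive. For $D=2$ and $\Sigma=I$, this law and (1) give the value $\sqrt{2\pi/N}$ quoted in the Introduction.

Write the conditional density as $\phi(y-\theta)\varrho(r)/Z_\theta$, with $\varrho=We^{r^2/2}$. On $\mathcal G_i$,

$$\varrho\le e^{(D+1)r^2/(2N)},\qquad\varrho=1+O(M^{-1/2})\quad(r\le5r_0),\tag{8}$$

$$\frac{W'}W=-\frac r{1-r^2/N}+O(r/N)\quad(r\le2R).\tag{9}$$

**Step 4: the change in risk.** The modified pairs are disjoint, so their contributions to the loss add. Work on $\mathcal G_i$. By (4), $|\gamma|(1+r)\le2\delta$. Also $d_j=1+O(1/N)$. Expanding the logarithm in the loss shows that the first operation changes $NL$ by

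$$T_1=\frac{2\gamma\langle\theta,y\rangle}r-\frac{2\gamma r}{1-r^2/N}+\gamma^2+O\Big(\frac{|\gamma|}{\sqrt N}\Big).$$

Integrate the first term by parts in $y$. The field $\gamma y/r$ has divergence $(r\gamma)'/r$, so (9) gives

$$E[T_1\mid\mathcal F]=E\Big[\gamma^2-\frac{2(r\gamma)'}r+O\Big(\frac{|\gamma|}{\sqrt N}\Big)\,\Big|\,\mathcal F\Big].$$

For $r\le R$, the first two terms equal $\mathcal R$. For $R\le r\le2R$, they are $O(\delta/M)$, and $1/M\le h+1/(r\sqrt N)$. The remainder is $O(\delta/(r\sqrt N))$. Put $T_0=\mathbf 1\{r\le2R\}/(r\sqrt N)$. Since $\delta\to0$,

$$E[T_1-T_0\mid\mathcal F]\le E[\mathcal R\,\mathbf 1\{r\le R\}\mid\mathcal F]+C\delta h.\tag{10}$$

Now use (5) and discard $r>5r_0$, where $\mathcal R\le0$. By (8), $(4\pi v+3\epsilon k)\varrho\ge4\pi v+2\epsilon k$ on $r\le5r_0$. With (7), the right side of (10) is therefore at most

$$C\delta h-\frac a{Z_\theta}\Big[(1-t)\Phi(\theta)+4\pi t(|\theta|^2-1)\phi(\theta)+(c\epsilon-C\sigma)w(\theta)\Big].\tag{11}$$

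Fix $\sigma$ so that the last coefficient is positive.

After the first operation, the two estimates are $\hat m\pm m\hat r/\sqrt N$. Here $\hat m=m(1+O(1/N))$, and $\hat r=r(1+o(1))+O(N^{-1/2})$ is a function of $r$. The second operation changes $NL$ by

$$T_2=\Big[\frac{2\hat r\langle\theta,y\rangle}r-\hat r^2\big(1+O(1/N)\big)\Big]\mathbf 1\{r\le r_*\}.$$

Expand $\phi(y-\theta)$ about $y=0$ and average over the angle, which removes the lowest-order part of the first term. Since $\pi r_*^4/2=4\pi at$ and $N^{-1/2}=o(a)$,

$$Z_\theta E[T_2\mid\mathcal F]=4\pi at(|\theta|^2-1)\phi(\theta)+o(a)w(\theta).\tag{12}$$

The main term of (12) cancels the second term in the brackets of (11), and its error is absorbed by the third.

Finally, $H(x_i-x_{i+1})=(\sqrt N-r)/(2r)$. Hence the $i$th term of (2) is at most $-ET_0$. Summing over the pairs, we get, for every $\Sigma$,

$$\kappa-\kappa^*\le C\delta h-(1-t)a\sum_{i<D}E\big[\mathbf 1_{\mathcal G_i}\Phi(\theta_i)/Z_{\theta_i}\big].\tag{13}$$

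By (6), the excess is at most $h$ for large $M$. This includes the case $h=0$.

**Step 5: the behavior on $\mathcal K$.** Let $\Sigma\in\mathcal K$ have $\lambda_i=\lambda_{i+1}$. Uniformly on $\mathcal K$, we have $\|S-\Sigma\|=O_P(N^{-1/2})$. Thus $\mathcal G_i$ has probability $1-o(1)$, and the sample eigenplane makes an angle $O_P(N^{-1/2})$ with the true one.

Since $\Sigma^{-1}-\lambda_i^{-1}I$ vanishes on the true plane, $\Omega=\lambda_i^{-1}I+O_P(1/N)$. So $\theta=O_P(N^{-1/2})$, and $Z_\theta\le1+o_P(1)$ by (8). All the expectations in (13) are nonnegative. Hence (6) gives

$$g\ge(1-t)(1-\epsilon-o(1))\frac{aB^2}4-o(1/M).$$

The conditional law also gives $p\ge(1-o(1))r_*^2/2=(1-o(1))\sqrt{2at}$. For large $M$,

$$\frac{aB^2}4=(1-O(\epsilon))\frac{\log\log M}{\log M},\qquad 2a=(1-O(\epsilon))\frac8{\log M}.$$

Letting $\epsilon\to0$ slowly completes the proof. ∎

### Proof of Lemma 5

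The formula is known [12, 13], and we include a derivation to fix the constant. Let $e_j$ be the orthonormal radial Neumann eigenfunctions of $-\Delta$ on the disc of radius $1/2$, with eigenvalues $\rho_j^2$. Let $\mu$ spread the mass $4\pi^2e_j(0)^2$ uniformly over the circle of radius $\rho_j$.

The constant eigenfunction gives $\mu(\{0\})=16\pi$. The other circles have $J_1(\rho_j/2)=0$ and mass $16\pi/J_0(\rho_j/2)^2=O(j)$, which gives the growth bound.

By rotational averaging, we may assume that $f(y)=f_0(|y|)$. Then $f_0(\rho)=\int\varphi(u)\cos(u\rho)\,du$ for some $\varphi\in C_c^\infty(-1,1)$. A wave starting at the center needs time $1$ to return from the boundary. So the kernel of $f_0(\sqrt{-\Delta})$ at $(0,0)$ is the same for the disc as for the plane. That is,

$$\sum_jf_0(\rho_j)e_j(0)^2=(2\pi)^{-2}\int f.\qquad∎$$

### Proof of Theorem 1(i)

Fix a small $\epsilon>0$. In this proof we put

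$$s=\tfrac{1-\epsilon}2\log M,\qquad R=e^s,\qquad B^2=(1+4\epsilon)\log s.$$

**Step 1: a prior on the plane.** Let $\psi(y)=s+1-\log_+|y|$ for $|y|\le R$, and $\psi(y)=e^{1-|y|/R}$ otherwise. Then $\log\psi$ is $(1/s)$-Lipschitz, and

$$\int\psi^2=O(R^2),\qquad\int|\nabla\psi|^2=2\pi s+O(1).$$

In particular, $\psi^2\ge s^2e^{-c|y|^2}$ for any fixed $c>0$ and large $s$.

Let $\mu_B(A)=B^{-2}\mu(BA)$, and define

$$\Pi=\psi^2\,dy+s^2\nu,\qquad\nu=e^{-\epsilon|y|^2/2}(\mu_B-dy).$$

This is a positive measure of mass $O(R^2)$, with $\Pi(\{0\})=16\pi s^2/B^2$. The unit disc centered at $y$ has mass at most $C\psi(y)^2$.

Below, $Q$ ranges over the $2\times2$ covariance matrices with $\|Q-I\|\le C/s$, and $\pi_Q=\Pi*\phi_Q$. The Lipschitz property gives $\psi^2*\phi_Q=(1+o(1))\psi^2$ uniformly. By the Cauchy–Schwarz inequality,

$$\frac{|\nabla(\psi^2*\phi_Q)|^2}{\psi^2*\phi_Q}\le4|\nabla\psi|^2*\sup_Q\phi_Q.$$

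Since $\int\sup_Q\phi_Q=1+o(1)$, we obtain

$$\int\sup_Q\frac{|\nabla(\psi^2*\phi_Q)|^2}{\psi^2}\,dy\le(8\pi+o(1))s.\tag{14}$$

To treat $\nu$, split a Schwartz function $f$ smoothly into frequencies below $B-1$ and above $B-2$. Lemma 5 removes the first part. Its growth bound, applied to the second part, gives

$$\Big|\int f\,d(\mu_B-dy)\Big|\le C\sum_{|j|\le4}\int_{|\zeta|\ge B-2}|\partial^j\hat f|\,d\zeta.$$

Apply this to $f(y')=e^{-\epsilon|y'|^2/2}\phi_Q(y-y')$ and to its derivatives in $y$. This $f$ is a Gaussian in $y'$ with mass at most $Ce^{-c|y|^2}$, center $O(|y|)$, and covariance at least $I/(1+2\epsilon)$. Therefore

$$|\nu*\phi_Q|+|\nabla(\nu*\phi_Q)|\le Ce^{-B^2/(2+6\epsilon)}e^{-c|y|^2}=o(s^{-1/2})e^{-c|y|^2}.$$

Combining this with (14), we have, uniformly in $y$ and $Q$,

$$\pi_Q=(1+o(1))\psi^2,\qquad\frac{|\nabla\pi_Q|}{\pi_Q}=o(s^{-1/2}),\qquad\int\sup_Q\frac{|\nabla\pi_Q|^2}{\pi_Q}\,dy\le(8\pi+o(1))s.\tag{15}$$

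**Step 2: a prior on covariance matrices.** Let $n=D(D+1)/2$. Parametrize $\mathcal D_1$ near an interior point $\Sigma_0$ of $\mathcal K$ by $\Sigma_\tau$, $\tau\in\mathbb R^{n-2}$. Let $\lambda_\tau$ be the double eigenvalue, and let $P_\tau$ be a smooth orthonormal basis of its eigenplane. With $Y$ as above, put

$$\Sigma(z)=\Sigma_\tau+\lambda_\tau P_\tau Y(\xi)P_\tau^T,\qquad z=(\xi,\tau)\in\mathbb R^2\times\mathbb R^{n-2}.$$

The tangent space of $\mathcal D_1$ consists of the symmetric matrices whose compression to the eigenplane is scalar. Hence $z$ is a chart in which $\mathcal D=\{\xi=0\}$. After a linear change of $\tau$, the matrix $G(z)$ of the Fisher metric $\frac12\operatorname{tr}(\Sigma^{-1}d\Sigma)^2$ satisfies $G(0)=I$. For nearby points,

$$L(\Sigma(z'),\Sigma(z))=(z-z')^TG(z')(z-z')+O(|z-z'|^3).\tag{16}$$

Give $\sqrt N\xi$ the measure $\Pi$. Independently, give $\tau$ the probability density $\beta\propto e^{-|\tau|\log^3N}$. Restrict this prior to $|z|\le2/\log N$. Before restriction, the set $\{|z|>1/(2\log N)\}$ has mass smaller than any power of $1/N$, because $R\le N^{(1-\epsilon)/2}$.

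Let $\mathcal J$ be the integral of $\kappa_S-\kappa$ against this prior. Since $\kappa_S\ge\kappa^*$ and $hR^2\to0$,

$$\mathcal J\ge(1-o(1))\,\Pi(\{0\})\max(g,0)-o(1).\tag{17}$$

Let $z'=(y/\sqrt N,\tau')$ be the coordinates of $S$, and put $x=\sqrt N(z-z')$. Consider the set of pairs $(S,\Sigma)$

$$\mathcal W=\{|z'|\le1/\log N,\ |x|\le\log N\}.$$

Its complement has joint mass smaller than any power of $1/N$. Also $L(\hat\Sigma,\Sigma)\ge0$, and $NL(S,\Sigma)$ has a bounded second moment. So the complement contributes at most $o(1)$ to $\mathcal J$.

**Step 3: the posterior.** Relative to the Fisher volume, the Wishart density is a constant times $e^{-NL(S,\Sigma)/2}$. By (16), on $\mathcal W$ the density of $z'$ is

$$(1+o(1))N^{n/2}\phi_{G^{-1}}(x)\big(1+O(N^{-1/2}\log^3N)\big),\qquad G=G(z')=I+O(1/s),$$

where the first factor does not depend on $z$. Moreover, $\beta(\tau)=\beta(\tau')(1+O(N^{-1/2}\log^4N))$.

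After these replacements, the restriction $|x|\le\log N$ can be removed with relative error $O(1/N)$. Indeed, $\pi_Q\ge c\psi^2$, the local mass of $\Pi$ is at most $C\psi^2$, and $\log\psi$ is Lipschitz.

Let $Q$ be the upper left $2\times2$ block of $G^{-1}$. Integrating out the Gaussian shows that $(y,\tau')$ has density $(1+o(1))\pi_Q(y)\beta(\tau')$ on $\mathcal W$. Let $E'$ denote the posterior mean on $\mathcal W$. The same integration gives

$$E'x=G^{-1}\big(\nabla\pi_Q/\pi_Q,\,0\big)+O(\epsilon_N),\qquad\epsilon_N=N^{-1/2}\log^5N.\tag{18}$$

Put $\tilde\Sigma=(E'\Sigma^{-1})^{-1}$, and write its coordinates as $z'+\tilde x/\sqrt N$. By Taylor's formula, $\tilde x$ also satisfies (18). The definition of the loss gives the exact identity

$$E'\big[L(S,\Sigma)-L(\hat\Sigma,\Sigma)\big]=L(S,\tilde\Sigma)-L(\hat\Sigma,\tilde\Sigma).\tag{19}$$

By (16), $NL(S,\tilde\Sigma)=(1+o(1))|\tilde x|^2$. Since $\epsilon_N^2R^2\to0$, (15) and Minkowski's inequality show that $NL(S,\tilde\Sigma)$ integrates to at most $(8\pi+o(1))s$.

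**Step 4: the cost of duplication.** By (15) and (18), $|\tilde x|\le s^{-1/2}$. Suppose that $\hat\Sigma\in\mathcal D$. Either $NL(\hat\Sigma,\tilde\Sigma)\ge1$, or $\hat\Sigma$ lies in the chart, within $O(N^{-1/2})$ of $\tilde\Sigma$, and has $\xi=0$. In both cases,

$$NL(\hat\Sigma,\tilde\Sigma)\ge(1-o(1))\Lambda(y),\qquad\Lambda(y)=\min\{1,(|y|-s^{-1/2})_+^2\}.$$

Let $P_0$ be the joint measure on $\mathcal W$ when $\xi=0$ and $\tau\sim\beta$, and let $E_0$ denote integration against it. Under $P_0$, the density of $(y,\tau')$ is at most $(1+o(1))\phi_Q(y)\beta(\tau')$. By (15), $\pi_Q\ge(1-o(1))2\pi s^2\phi_Q$. Given $S$, the law of $\hat\Sigma$ does not depend on $\Sigma$. Hence $NL(\hat\Sigma,\tilde\Sigma)$ integrates to at least

$$(1-o(1))\,2\pi s^2E_0\big[\Lambda\,\mathbf 1\{\hat\Sigma\in\mathcal D\}\big].$$

Put $\bar p=\min(p,1/2)$. We have $P_0(\hat\Sigma\in\mathcal D)\ge\bar p-1/N$. For $u<1$, we also have $P_0(\Lambda\le u)\le(\frac12+o(1))(\sqrt u+s^{-1/2})^2$. Integrating the difference over $0<u<2\bar p$ gives

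$$E_0\big[\Lambda\,\mathbf 1\{\hat\Sigma\in\mathcal D\}\big]\ge(1-o(1))\bar p^2-O\big(\bar p^{3/2}s^{-1/2}+\bar p/s\big)\ge(1-o(1))\bar p^2-o(1/s).$$

Combining this with (17) and (19), we obtain

$$\frac{16\pi s^2}{B^2}\max(g,0)+2\pi s^2\bar p^2\le(8\pi+o(1))s.$$

In particular, $\bar p=p$ for large $M$. Divide by $8\pi s$ and let $\epsilon\to0$. ∎

### Proof of Corollary 2

For (i), take $h=0$ in Theorem 1, with $t=0$ and $t=1$. For (ii), fix a small $h$ and let $N\to\infty$. The optimal values are then $(1+o(1))\log\log(1/h)/\log(1/h)$ and $(1+o(1))\sqrt{8/\log(1/h)}$ as $h\to0$. Inverting these relations gives the claim. ∎

### Proof of Proposition 3

*Upper bound.* Repeat Steps 1–3 of the proof of Theorem 1(i) with

$$\nu=\tfrac\pi2\delta_0-e^{-|y|^2/2}dy,\qquad\nu*\phi=\tfrac14e^{-|y|^2/2}-\tfrac12e^{-|y|^2/4}.$$

The measure $\Pi$ is again positive, and now $\Pi(\{0\})=\pi s^2/2$. Although (15) no longer holds, we have $\psi^2/3\le\pi_Q\le C\psi^2$ and $|\nabla\pi_Q|\le C\pi_Q$. Thus (14) and (17)–(19) remain valid.

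The function $\nu*\phi$ increases with $|y|$, so

$$s^2\nabla(\nu*\phi)/\pi_Q=\vartheta\,y/|y|,\qquad0\le\vartheta\le Ce^{-c|y|^2}.$$

Also $\nabla(\nu*\phi_Q)=\nabla(\nu*\phi)+O(s^{-1}e^{-c|y|^2})$.

In the chart, the closest pair $(i,i+1)$ is the one that comes from the double eigenvalue. Put

$$\Gamma=\ell_i^{-1}u_iu_i^T-\ell_{i+1}^{-1}u_{i+1}u_{i+1}^T,\qquad\check\Sigma^{-1}=\tilde\Sigma^{-1}+\vartheta\,\Gamma/\sqrt N.$$

A shrinkage estimator satisfies $\operatorname{tr}\Gamma(S-\hat\Sigma)\ge0$. So replacing $\tilde\Sigma$ by $\check\Sigma$ can only increase the right side of (19), which is therefore at most $L(S,\check\Sigma)$.

This replacement changes $\tilde x$ by $-\vartheta(y/|y|,0)+O(\vartheta/s)$, which cancels the main contribution of $\nu$ to (18). Hence

$$NL(S,\check\Sigma)\le C\,\frac{|\nabla(\psi^2*\phi_Q)|^2}{\psi^4}+Cs^{-2}e^{-c|y|^2}+C\epsilon_N^2.$$

By (14), $\mathcal J=O(s)$. Then (17) gives $g\le C/s$.

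*Lower bound.* Use the estimator of Section III.A with $\alpha=b\omega$ and $r_*^4=c_1a$, where $c_1$ is a small constant. Since $\alpha\ge0$ and no neighbor of the closest pair is modified, this is a shrinkage estimator.

Now $\mathcal R=-4bk\le-4ak$. By (7), (10) and the computation in (12),

$$E[T_1+T_2-T_0\mid\mathcal F]\le C\delta h-(c-Cc_1)\,a\,w(\theta)/Z_\theta$$

on $\mathcal G_i$. For small $c_1$, the excess is at most $h$. Step 5 of the proof of Theorem 1(ii) then gives $g\ge ca$ and $p\ge c\sqrt a$. ∎

### Proof of Proposition 4

Write $\delta_i=x_i-x_{i+1}$. For $i<k<D$, put $H_{ik}=H(\delta_i+\delta_k+N^{-1/2})$, and let $Z=N^{-1}\sum_{i<k}H_{ik}^2$. For a small constant $c_2$, use (1) with $f_j=d_j+e_j$, where

$$e_j=-\frac{c_2}N\sum_{i<k}H_{ik}\big(\mathbf 1\{j\le i\}+\mathbf 1\{j\le k\}\big).$$

Since $|e_j|\le Cc_2/\sqrt N$, the first term in (1) is at most $Cc_2^2Z$. Since $-H'=H+H^2$, the second term equals

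$$4c_2Z+\frac{4c_2}N\sum_{i<k}H_{ik}.$$

The $e_j$ increase with $j$, so in the third term we may keep only adjacent indices. By convexity and the inequality $H(u/2)\ge2H(u)$, we have $H(\delta_i)+H(\delta_k)\ge4H_{ik}$. Thus the third term is at most

$$-8c_2Z-\frac3N\sum_iH(\delta_i).$$

As $H_{ik}\le H(\delta_i)$, a sufficiently small $c_2$ gives $\kappa-\kappa^*\le-c_2EZ\le0$ for every $\Sigma$. The estimator is therefore minimax.

Suppose that $\Sigma$ has at most $D-2$ distinct eigenvalues, so that $\lambda_i=\lambda_{i+1}$ and $\lambda_k=\lambda_{k+1}$ for some $i<k$. By the min–max principle,

$$|x_j-\log\lambda_j|\le\|\log(\Sigma^{-1/2}S\Sigma^{-1/2})\|,$$

and the right side is $O_P(N^{-1/2})$ with a law that does not depend on $\Sigma$. Hence $\delta_i+\delta_k\le C/\sqrt N$ with probability at least $1/2$, and $EZ\ge c$. ∎
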